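\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\Real}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Hardest Action Spaces for Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Banerjee and Gopalan give the regret lower bound $d\sqrt n/(16\sqrt3)$ for linear bandits on $\ell_p$ balls and raise the question of other convex bodies. We study how large such a bound can be when the action space is chosen freely. For simple regret we find the exact answer in high dimension. Among convex action spaces with at most $N=e^{\Omega(d)}$ extreme points, the largest minimax regret is $(1+o(1))\sqrt{\beta(1-\beta)}\,d/\sqrt n$, where $\beta=\max\{1/2,N^{-2/d}\}$. It is attained by random polytopes. Polytopes of the same kind have cumulative regret above $1.2\,d\sqrt n$, which is strictly more than the Euclidean ball has, while no action space exceeds $(1+o(1))\,d\sqrt{2n\tanh(\log(N)/d)}$.
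\end{abstract}

\section{Introduction}
Lower bounds for stochastic linear bandits are usually proved on a norm ball. Lattimore and Szepesv\'ari \cite[Theorem 24.2]{LS} prove the bound $d\sqrt n/(16\sqrt3)\approx0.036\,d\sqrt n$ on the Euclidean ball. Banerjee and Gopalan \cite{BG} carry it over to $\ell_p$ balls and suggest an extension to other convex bodies. (Their use of H\"older's inequality requires $p\ge2$.) Zhang, Hadiji and Combes \cite{ZHC} obtain the constant $1/16$ on ellipsoids. The order $d\sqrt n$ cannot be raised: for actions and parameters in the unit ball, Wang \cite{W} proves the upper bound $288\,d\sqrt n$ on every compact action space, and Gopalan \cite{G} attains the same order efficiently. This leaves the constant, and the shape of the action spaces that maximize it.

In this article we determine the best constant and construct extremal action spaces for simple regret. For cumulative regret we place the best constant between $1.2$ and $\sqrt2$. For both criteria we show that the Euclidean ball is not the hardest action space.

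The closest earlier results on simple regret hold up to unspecified constants. They are the order $d/\sqrt n$ on the sphere \cite{WCSDJ} and bounds in terms of Gaussian width \cite{MXJ,YY}. For Bayesian cumulative regret, Russo and Van Roy \cite{RV} prove $O(\sqrt{dn\log N})$, and Gouverneur et al.\ \cite{GROS} state $7d\sqrt n$ under a smoothness assumption. Exact high-dimensional limits are obtained in \cite{SZB} for a different model, with a fixed number of random arms per round and $n=O(d)$.

Our lower bounds combine a Gaussian prior, as in \cite{RT,DM}, with the idea that a random code above capacity imitates its input distribution \cite{HV}. The additional difficulty is that the learner knows the code and measures it adaptively. Our upper bounds use posterior sampling with an entropy budget \cite{RV}, and reveal information in small Gaussian steps, as in stochastic localization \cite{E} and the I-MMSE formula \cite{GSV}. The step that gives the sharp constant is to withhold observations in directions where they would increase the regret of posterior sampling.

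\section{Key Results}
Let $\cK(d,N)$, for $2\le N\le\infty$, be the class of compact convex sets that span $\Real^d$ and have at most $N$ extreme points. In round $t\le n$ the learner plays $x_t\in\cX$ and observes $y_t=\ip{x_t}{\theta}+g_t$, with independent $g_t\sim\mathcal N(0,1)$. At the end it recommends $\hat x\in\cX$. Policies may be randomized and may depend on $\cX$ and $n$. Put
\[
\Theta(\cX)=\{\theta:\max_{x\in\cX}|\ip x\theta|\le1\},\qquad \Delta_\theta(x)=\max_{x'\in\cX}\ip{x'-x}{\theta}.
\]
The minimax simple regret and the minimax cumulative regret are
\[
\cS_n(\cX)=\inf_{\rm policy}\sup_{\theta\in\Theta(\cX)}\E\,\Delta_\theta(\hat x),\qquad
\cR_n(\cX)=\inf_{\rm policy}\sup_{\theta\in\Theta(\cX)}\E\sum_{t=1}^n\Delta_\theta(x_t).
\]
We write $\|\cdot\|$ for the Euclidean norm and $\rho(s)=\sqrt{s/(1+s)}$. Unless stated otherwise, limits and $o(1)$ terms refer to $d\to\infty$ with $n/d^2\to\infty$.

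The two parts of the first theorem match, including the leading constant.

\begin{theorem}\label{thm:simple}
Let $\beta=\max\{1/2,N^{-2/d}\}$.
\begin{enumerate}
\item[(a)] For all $d$, all $n>d^2$ and all $\cX\in\cK(d,N)$,
\[
\cS_n(\cX)\le\sqrt{\beta(1-\beta)}\,\frac{d}{\sqrt{n-d^2}}.
\]
\item[(b)] If $\liminf\log(N)/d>0$, there are centrally symmetric polytopes $\cP\in\cK(d,N)$ with
\[
\cS_n(\cP)\ge(1-o(1))\sqrt{\beta(1-\beta)}\,\frac d{\sqrt n}.
\]
\end{enumerate}
In particular, the best constant over all convex action spaces is $1/2$. It is attained with $2^{d/2}$ vertices, and not with $2^{ad}$ vertices for any fixed $a<1/2$.
\end{theorem}

\begin{proof}
(a) By Lemma \ref{lem:reduce} we may assume that $\|x\|\le1$ on $\cX$, that a distribution $\nu$ on at most $d^2$ actions has second moment matrix $I/d$, and that $\theta$ is drawn from a known prior with finite support. Let $X=X(\theta)$ be an optimal extreme point. For a law $\pi$ of $\theta$, let $\bar x=\E_\pi X$ and $\bar\theta=\E_\pi\theta$, and define
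\begin{equation}\label{eq:cph}
c(\pi)=\E_\pi\ip{X-\bar x}{\theta-\bar\theta},\quad p(\pi)=\E_\pi\|X-\bar x\|^2,\quad H(\pi)=\text{entropy of }X.
\end{equation}
Then $c(\pi)=\E_\pi\Delta_\theta(\bar x)\ge0$, $p(\pi)\le1$ and $0\le H(\pi)\le\log N$.

Play each $x$ exactly $\lceil(n-d^2)\nu(x)\rceil$ times. The design matrix is at least $LI$, where $L=(n-d^2)/d$. Using Lemma \ref{lem:split}, we reveal these data in $L/h$ steps of small size $h$.

At each step let $\pi$ be the posterior given the observations revealed so far. Take an orthonormal eigenbasis $e_1,\dots,e_d$ of the covariance of $\theta$ under $\pi$. In these coordinates let $\sigma_i=\operatorname{Var}\theta_i$, $p_i=\operatorname{Var}X_i$ and $c_i=\operatorname{Cov}(X_i,\theta_i)$. Thus $c=\sum_ic_i$, $p=\sum_ip_i$ and $c_i^2\le p_i\sigma_i$. Let $G=\{i:c_i>0\}$, and reveal an observation of precision $h\sum_{i\in G}e_ie_i^\top$.

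By Lemma \ref{lem:step}, up to errors $O(h^{3/2})$, the expected decreases of $c$, $p$ and $H$ are at least $h$ times, respectively,
\[
\sum_{G}c_i\sigma_i\ge\sum_G\frac{c_i^3}{p_i}\ge\frac{c^3}{dp},\qquad
\sum_Gc_i^2\ge\frac{c^2}d,\qquad
\sum_G\frac{c_i^2}{2p_i}\ge\frac{c^2}{2p}.
\]
Here we used H\"older's inequality, $c\le\sum_Gc_i$, and $c_i^2\le p_i\operatorname{Var}(\E_\pi[\theta_i\mid X])$. The three right-hand sides are convex in $(c,p)$, with $0/0=0$. Hence the same inequalities hold for the unconditional expectations of $c$, $p$ and $H$.

Let $\varepsilon$ be the optimal Bayesian simple regret, and suppose $\varepsilon>0$. The learner could stop at any step and recommend $\bar x$. So $\E c\ge\varepsilon$ at every step, and by Cauchy--Schwarz $\E p\ge\varepsilon^2/\E\|\theta\|^2$. The three expectations have increments $O(h)$. As $h\to0$ along a subsequence, their linear interpolations therefore converge uniformly to Lipschitz functions on $[0,L]$, again denoted $c,p,H$. Almost everywhere,
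\[
c'\le-\frac{c^3}{dp},\qquad p'\le-\frac{c^2}d,\qquad H'\le-\frac{c^2}{2p}.
\]
Put $w(t)=1-\frac1d\int_0^tc^2$. The second inequality gives $w\ge p>0$. The third gives
\[
\log N\ge\int_0^L\frac{c^2}{2w}=-\frac d2\log w(L),
\]
so $w(L)\ge N^{-2/d}$. The first gives $(c/w)'=(c'w+c^3/d)/w^2\le0$. Therefore
\[
\frac1{w(L)}-1=\frac1d\int_0^L\Big(\frac cw\Big)^2\ge\frac{L\varepsilon^2}{d\,w(L)^2}.
\]
It follows that $\varepsilon^2\le(d/L)\,w(L)(1-w(L))\le(d/L)\,\beta(1-\beta)$.

(b) Passing to a subsequence, assume $\beta\to\beta_0<1$. Fix $\omega<\sqrt{1-\beta_0}$ and $s_*>0$ with $\rho(s_*)<\omega$. For large $d$, the polytope $\cP$ of Lemma \ref{lem:polytope} has at most $N$ vertices. Apply that lemma with $T=s_*$, after rounding $n$ up to a multiple of $J$. Since $s_j\le jh$, we have $k=J$ and $s_J\le s_*$. Letting $J\to\infty$ after $d\to\infty$ gives
\[
\liminf\frac{\sqrt n}{d}\,\cS_n(\cP)\ge\sqrt{s_*}\,\big(1-\omega\rho(s_*)\big).
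\]
As $\omega$ and $\rho(s_*)$ tend to $\sqrt{1-\beta_0}$, we have $s_*\to(1-\beta_0)/\beta_0$, and the right side tends to $\sqrt{\beta_0(1-\beta_0)}$.
\end{proof}

We now turn to cumulative regret, the criterion of \cite{BG}.

\begin{theorem}\label{thm:cum}
\leavevmode
\begin{enumerate}
\item[(a)] There are centrally symmetric polytopes $\cP\in\cK(d,5^d)$, not depending on $n$, with $\liminf\cR_n(\cP)/(d\sqrt n)>1.2$.
\item[(b)] The Euclidean unit ball $B$ satisfies $\limsup\cR_n(B)/(d\sqrt n)<1.15$ and $\limsup\sqrt n\,\cS_n(B)/d<0.301$.
\item[(c)] For all $d$, all $n$, all $\cX\in\cK(d,N)$ and all $\eta\in(0,1]$,
\[
\cR_n(\cX)\le d\sqrt{2(1+\eta)\,n\tanh\Big(\frac{\log N}d\Big)}+\frac{10\,d\log(ed)}\eta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Lemma \ref{lem:polytope} with $\omega^2=24/25$, $s_*=23.99$ and $T=177$, after rounding $n$ down to a multiple of $J$. The function $\Delta_\theta$ is affine and nonnegative on $\cP$. With probability $1-o(1)$, Lemmas \ref{lem:polytope} and \ref{lem:control} therefore give
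\[
\sum_{t=1}^n\Delta_\theta(x_t)\ge\frac nJ\sum_{j\le k}\Delta_\theta(z_j)\ge\frac{d\sqrt n}{\sqrt T}\big(15.99-50h-3T\sqrt h\big).
\]
Let $J\to\infty$ and note that $15.99/\sqrt{177}>1.201$.

(b) This is Lemma \ref{lem:ball}.

(c) We use Lemma \ref{lem:reduce} and the notation \eqref{eq:cph}. Put $\kappa=1/(1+\eta)$, and let $1/h$ be a large integer. Every reward is deposited in the reserve $(V,Z)$ of Lemma \ref{lem:split}. If $V\not\succeq I$ at the start of a round, the learner plays a sample from $\nu$, and we call the round a \emph{refill}. Otherwise the round is \emph{regular}. The learner then performs $1/h$ of the steps below, selects one of them uniformly, and plays a sample of $X$ from the posterior at the start of that step. We continue until $n$ regular rounds have been played, which can only increase the regret.

\emph{One step.} Let $P$ and $\Sigma$ be the covariances of $X$ and $\theta$ given the revealed observations. Let $(e_i)$ be an orthonormal basis of the range of $P$ consisting of eigenvectors of $P^{1/2}\Sigma P^{1/2}$, and put $f_i=P^{1/2}e_i$. Then $P=\sum_if_if_i^\top$, and $X-\bar x=\sum_i\xi_if_i$ for functions $\xi_i$ of $X$ with unit variance. The variables $\zeta_i=\ip{f_i}{\theta-\bar\theta}$ are uncorrelated. With $c_i=\E_\pi\xi_i\zeta_i$ we have $c=\sum_ic_i$ and
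\[
c_i^2\le\E_\pi\big(\E_\pi[\zeta_i\mid X]^2\big)\le\E_\pi\zeta_i^2.
\]
Let $G=\{i:c_i>0\}$, and reveal an observation of precision $\kappa h\sum_Gf_if_i^\top$. By Lemma \ref{lem:step}, up to $O(h^{3/2})$, the expected decreases of $c$ and $H$ are at least $\kappa h$ times, respectively,
\begin{equation}\label{eq:rates}
\sum_Gc_i\,\E_\pi\zeta_i^2\ge\sum_Gc_i^3\ge\frac{c^3}{d^2},\qquad\frac12\sum_Gc_i^2\ge\frac{c^2}{2d}.
\end{equation}

\emph{Refills.} Let $Q_t$ be the conditional mean of $x_tx_t^\top$ just before $x_t$ is drawn. A regular round withdraws precision at most $\kappa Q_t\preceq I$, so all withdrawals are permitted. Put $D_t=\sum_{i\le t}(\kappa Q_i-x_ix_i^\top)$.

For a fixed symmetric matrix $D$ and a random symmetric matrix $A$, Lieb's theorem gives $\E\tr e^{D+A}\le\tr e^{D+\log\E e^A}$ \cite[Corollary 3.3]{T}. For $\|x\|\le1$ we have $e^{-\eta xx^\top}\preceq I-\eta\kappa xx^\top$. Hence $\tr e^{\eta D_t}$ is a nonnegative supermartingale starting at $d$. The maximal inequality gives $\Pr(\sup_t\lambda_{\max}(D_t)\ge z)\le de^{-\eta z}$, so this supremum has mean at most $\log(ed)/\eta$.

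After $t$ rounds of which $m$ were refills, $V\succeq(\kappa m/d)I-D_t$. A further refill thus requires $\kappa m/d<1+\lambda_{\max}(D_t)$. The expected number of refills is at most $1+2d(1+\log(ed)/\eta)\le5d\log(ed)/\eta$, and each costs at most $2$.

\emph{Regular rounds.} Their expected regret is $h$ times the sum of $\E c$ over the $n/h$ steps. Take expectations in \eqref{eq:rates}, let $h\to0$ as in Theorem \ref{thm:simple}, and multiply time by $\kappa/d^2$. With $T=\kappa n/d^2$ and $\alpha=\log(N)/d$, the regret tends to $(d^2/\kappa)\int_0^Tc$ for a Lipschitz function $c\ge0$ satisfying
\[
c'\le-c^3,\qquad\int_0^Tc^2\le2\alpha.
\]
It remains to prove $\int_0^Tc\le\sqrt{2T\tanh\alpha}$. While $c>0$ we have $(c^{-2})'\ge2$. So $c(t)\le(2t)^{-1/2}$, which settles the case $\alpha=\infty$.

For finite $\alpha$, let $b(t)=(a^2+2t)^{-1/2}$ with $a^2=2T/(e^{4\alpha}-1)$. Then $\int_0^Tb^2=2\alpha$ and $\int_0^Tb=\sqrt{2T\tanh\alpha}$. Since $(b^{-2})'=2$, there is $t_0\in[0,T]$ with $c\ge b$ before $t_0$ and $c\le b$ after $t_0$. Since $c+b$ is decreasing,
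\[
c-b=\frac{c^2-b^2}{c+b}\le\frac{c^2-b^2}{c(t_0)+b(t_0)}.
\]
Integrating gives $\int_0^Tc\le\int_0^Tb$.
\end{proof}

\begin{remark}
The constant $1/2$ is attained by an explicit rule. Use the coordinates and the design from the proof of Theorem \ref{thm:simple}(a). Let $\theta+\xi$ be the least squares estimate, let $\lambda=\sqrt{d/L}$, and recommend the Euclidean projection $\hat x$ of $(\theta+\xi)/\lambda$ onto $\cX$. If $x^*$ is optimal, the projection inequality gives
\[
\Delta_\theta(\hat x)\le\ip{x^*-\hat x}{\lambda\hat x-\xi}\le\frac{\|\lambda x^*-\xi\|^2}{4\lambda}.
\]
The error $\xi$ is a centered Gaussian vector with covariance at most $I/L$. So the right side has mean at most $\lambda/2$, and it is at most $(1/2+o(1))\lambda$ with probability $1-o(1)$. Lemma \ref{lem:polytope} also holds with probability $1-o(1)$. Hence, at every fixed confidence level, the worst-case number of samples needed to find an $\varepsilon$-optimal action is $(1+o(1))\,d^2/(4\varepsilon^2)$ as $d\to\infty$ and $\varepsilon\to0$.
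\end{remark}

\begin{remark}
The polytope is harder than the ball for the following reason. Its vertices are numerous enough that the data look as they would under a Gaussian prior. On the ball, the learner can play the direction of the posterior mean. On the polytope, no action has correlation much above $\omega$ with that direction, although one vertex points exactly along $\theta$.
\end{remark}

\section{Conclusion}
The largest possible lower bound on simple regret is $(1/2+o(1))\,d/\sqrt n$, and Theorem \ref{thm:simple} gives its exact counterpart for every exponential number of vertices. For cumulative regret, a suitable convex body raises the constant $0.036$ of \cite{BG} to $1.2$. By Theorem \ref{thm:cum}(c) with $\eta=n^{-1/4}$, no body raises it beyond $\sqrt2$. We have not determined the exact cumulative constant within this interval.

\appendix
\section{Appendix}
\subsection{Technical Lemmas}

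\begin{lemma}[The Hard Polytope]\label{lem:polytope}
Let $s_*>0$ and $\rho(s_*)<\omega<1$. For large $d$ there is a centrally symmetric polytope $\cP$ in the unit ball, spanning $\Real^d$ and with at most $(1-\omega^2)^{-d/2}$ vertices, that has the following property.

Fix $T>0$ and a sufficiently large integer $J$, and let $J$ divide $n$. Put $h=T/J$ and $r=d\sqrt{T/n}$. Divide the rounds into $J$ equal consecutive blocks, let $z_j$ be the average action in block $j$, and define
\[
b_j=\min\{\|z_j\|,\omega\},\qquad s_j=h\sum_{i=1}^j(1-b_i^2),\qquad k=J\wedge\min\{j:s_j\ge s_*\}.
\]
For every policy there is $\theta\in\Theta(\cP)$ such that, with probability $1-o(1)$,
\begin{align*}
\Delta_\theta(z_j)&\ge r\big(1-b_j\rho(s_j)-3\sqrt h\big)\quad\text{for all }j\le k,\\
\Delta_\theta(\hat x)&\ge r\big(1-\omega\rho(s_J)-3\sqrt h\big)\quad\text{if }k=J.
\end{align*}
The $o(1)$ term does not depend on the policy.
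\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Choose $\alpha$ with $1+s_*<e^{2\alpha}<1/(1-\omega^2)$. We require $J$ to be so large that $1+s_*+h<e^{2\alpha}$. Let $M=\lceil e^{\alpha d}\rceil$. Draw $u_1,\dots,u_M$ independently from $\gamma=\mathcal N(0,I/d)$, and let $\gamma_M$ be their empirical measure.

Let $\mathcal A$ consist of all intersections of at most $d$ sets of the form $\{q>0\}$ or $\{q\ge0\}$, where $q$ is a polynomial of degree at most two. Each of these two basic classes has VC dimension at most $(d+1)^2$. By Sauer's lemma, the shatter coefficient $\mathbb S$ of $\mathcal A$ on $2M$ points satisfies $\log\mathbb S=O(d^4)$. The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL} state that, with probability at least $1/2$, every $A\in\mathcal A$ satisfies
\[
|\gamma(A)-\gamma_M(A)|\le2\sqrt{\max\{\gamma(A),\gamma_M(A)\}\log(16\,\mathbb S)/M}.
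\]
Fix such a sample whose points are nonzero and span $\Real^d$. For large $d$, the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:vc}
(1-1/d)\gamma(A)-d^6/M\le\gamma_M(A)\le2\gamma(A)+d^6/M\qquad(A\in\mathcal A).
\end{equation}
Let $\cP$ be the convex hull of the $2M$ points $\pm u_i/\|u_i\|$.

\emph{Step 2: a Gaussian parameter.} Fix a deterministic policy on $\cP$. All estimates below are uniform over such policies. Let $\theta=ru$ with $u\sim\gamma$. After block $j$, the posterior of $u$ is
\[
\mathcal N\big(m_j,(I+W_j)^{-1}/d\big),\qquad W_j=\frac{Td}n\sum_{t\le jn/J}x_tx_t^\top,\qquad m_0=0.
\]
The increment $W_j-W_{j-1}$ is the sum of $hd\,z_jz_j^\top$ and a positive semidefinite matrix of trace at most $hd(1-b_j^2)$. By interlacing, the eigenvalues of $W_j$ other than the largest $J$ have sum at most $ds_j$. Every eigenvalue is at most $Td$. Jensen's inequality yields
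\begin{align}
v_j:=1-\tfrac1d\tr(I+W_j)^{-1}&\le\rho(s_j)^2+J/d,\notag\\
\log\det(I+W_j)&\le d\log(1+s_j)+J\log(1+Td).\label{eq:det}
\end{align}
Also $v_j-v_{j-1}\le\tr(W_j-W_{j-1})/d\le h$.

Put $\delta=d^{-1/4}$. For any vector $z$ determined by the first $j$ blocks,
\begin{equation}\label{eq:tail}
\Pr\big(|\ip z{u-m_j}|>\delta\|z\|\big)\le2e^{-\sqrt d/2}.
\end{equation}
By Chebyshev's inequality, the following hold for all $j\le J$ with probability $1-o(1)$:
\begin{equation}\label{eq:typical}
\big|\|u\|^2-1\big|\le\delta,\qquad(u-m_j)^\top(I+W_j)(u-m_j)\ge1-\delta,
\end{equation}
and $\big|\|u-m_j\|^2-(1-v_j)\big|\le\delta$. Expanding $\|u\|^2$ and using \eqref{eq:tail} with $z=m_j$ gives $\|m_j\|^2=v_j+o(1)$. Using \eqref{eq:tail} with $z=m_{j-1}$ at both $j-1$ and $j$ gives $\ip{m_{j-1}}{m_j-m_{j-1}}=o(1)$. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:m}
\|m_j\|\le\rho(s_j)+o(1),\qquad\|m_j-m_{j-1}\|\le\sqrt h+o(1)\qquad(1\le j\le J).
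\end{equation}

\emph{Step 3: the posterior mean cannot be steered towards a vertex.} Call a vertex $z$ \emph{exceptional} for a vector $m$ if $\ip zm>\omega\|m\|$. The set $\{u:\ip um^2>\omega^2\|u\|^2\|m\|^2\}$ belongs to $\mathcal A$. Its Gaussian measure is at most $2\sqrt d\,(1-\omega^2)^{(d-3)/2}=o(1/M)$. By \eqref{eq:vc}, every $m$ therefore has at most $d^6+1$ exceptional vertices.

Apply \eqref{eq:tail} and a union bound to the exceptional vertices of $m_1,\dots,m_J$. With probability $1-o(1)$, we have $|\ip z{m_j-m_i}|\le2\delta$ whenever $i\le j$ and $z$ is exceptional for $m_i$.

Suppose $z$ is exceptional for $m_j$, and let $i\ge1$ be the first index for which it is exceptional. By \eqref{eq:m},
\[
\ip z{m_j}\le\omega\|m_{i-1}\|+\|m_i-m_{i-1}\|+2\delta\le\omega\rho(s_j)+\sqrt h+o(1).
\]
The last bound also holds for vertices that are not exceptional for $m_j$, and hence for all $z\in\cP$. In addition, $\ip{z_j}{m_j}\le\|z_j\|\rho(s_j)+o(1)$. Applying \eqref{eq:tail} to $z_j$ and to $\hat x$, we find that with probability $1-o(1)$,
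\begin{equation}\label{eq:reward}
\begin{aligned}
\ip{z_j}u&\le b_j\rho(s_j)+2\sqrt h\quad\text{for all }j\le k,\\
\ip{\hat x}u&\le\omega\rho(s_J)+2\sqrt h\quad\text{if }k=J.
\end{aligned}
\end{equation}

\emph{Step 4: changing the prior.} Let $\cH$ be the history stopped at the end of block $k$. Let $F$ be the event that \eqref{eq:reward} holds and that \eqref{eq:typical} holds for $j=k$. It depends only on $(u,\cH)$, and $\Pr_\gamma(F)=1-o(1)$. For fixed $\cH$, its section $F_\cH\subset\Real^d$ is defined by at most $J+4$ inequalities of degree at most two.

The posterior density of $u$ with respect to $\gamma$ is
\[
\ell_\cH(u)=\det(I+W_k)^{1/2}\exp\Big(\frac d2\|u\|^2-\frac d2(u-m_k)^\top(I+W_k)(u-m_k)\Big).
\]
Since $s_k\le s_*+h$, inequalities \eqref{eq:det} and \eqref{eq:typical} bound $\ell_\cH$ on $F_\cH$ by a deterministic number $\Lambda=(1+s_*+h)^{d/2}e^{o(d)}$. The sets $F_\cH\cap\{\ell_\cH>a\}$ belong to $\mathcal A$. Integrating \eqref{eq:vc} over $a\in[0,\Lambda]$ gives
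\[
\int_{F_\cH}\ell_\cH\,d\gamma_M\ge(1-1/d)\int_{F_\cH}\ell_\cH\,d\gamma-\Lambda d^6/M.
\]
By Bayes' formula, $\ell_\cH(u)$ is also the density of the law of $\cH$ given $u$ with respect to the marginal law of $\cH$ under $\gamma$. Averaging over that marginal law gives
\[
\textstyle\Pr_{\gamma_M}(F)\ge(1-1/d)\Pr_\gamma(F)-\Lambda d^6/M=1-o(1).
\]
The same bound holds for randomized policies, by averaging over the random seed.

Consequently $F$ has probability $1-o(1)$ under $\theta=ru_i$ for some $i$. For this $i$ we have $\|u_i\|=1+o(1)$, so $\theta\in\Theta(\cP)$ because $r\to0$. The vertex $u_i/\|u_i\|$ has reward $r\|u_i\|$, and \eqref{eq:reward} proves the lemma.
\end{proof}

\begin{lemma}[The Cost of Exploration]\label{lem:control}
Let $\omega^2=24/25$, $s_*=23.99$ and $T=177$. For any $b_1,\dots,b_J\in[0,\omega]$, with $h,s_j,k$ as in Lemma \ref{lem:polytope},
\[
\Gamma:=h\sum_{j=1}^k\big(1-b_j\rho(s_j)\big)\ge15.99-50h.
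\]
\end{lemma}

\begin{proof}
For $\mu\in(0,1]$ let $\phi_\mu(s)=\min_{0\le b\le\omega}(\mu-b\rho(s))/(1-b^2)$. This function is nonincreasing in $s$, with absolute value at most $25$. We have
\[
h(1-b_j\rho(s_j))\ge(1-\mu)h+\phi_\mu(s_j)(s_j-s_{j-1}),
\]
and summing gives
\begin{equation}\label{eq:dual}
\Gamma+50h\ge(1-\mu)kh+\int_0^{s_k}\phi_\mu(s)\,ds.
\end{equation}
Define $\psi(y)=(1+\sqrt{1-y^2})/2$ for $0\le y\le1$, and $\psi(y)=25(1-\omega y)$ for $y>1$. Then $(1-by)/(1-b^2)\ge\psi(y)$ for $b\in[0,\omega]$. Indeed, for $y\le1$ the quadratic $\psi(y)b^2-yb+1-\psi(y)$ has discriminant zero, and for $y>1$ the quotient decreases in $b$. Thus $\phi_\mu(s)\ge\mu\psi(\rho(s)/\mu)$.

If $s_k\ge s_*$, take $\mu=1$. The right side of \eqref{eq:dual} is at least
\[
\frac12\int_0^{s_*}\big(1+(1+s)^{-1/2}\big)\,ds=\frac{s_*}2+\sqrt{1+s_*}-1>15.99.
\]

Otherwise $kh=T$. Take $\mu=\omega\rho(s_k)$. The right side of \eqref{eq:dual} is at least $(1-\mu)T+\Phi(\mu)$, where
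\[
\Phi(\mu)=\int_{\{s:\,\omega\rho(s)\le\mu\}}\mu\,\psi\Big(\frac{\rho(s)}\mu\Big)ds=\int_0^{1/\omega}\psi(y)\frac{2\mu^3y}{(1-\mu^2y^2)^2}\,dy.
\]
The last expression is a power series in $\mu$ with nonnegative coefficients, so $\Phi$ is convex on $[0,\omega)$.

We compute its tangent at $\mu_0=3/\sqrt{10}=\rho(9)=\omega\rho(15)$ from the first expression. We use three elementary facts: $\mu_0^2-\rho(s)^2=\frac{9-s}{10(1+s)}$, the function $\sqrt{s(1+s)}-\operatorname{arsinh}\sqrt s$ is a primitive of $\rho$, and
\[
\int_0^9\Big(\frac{9-s}{1+s}\Big)^{\pm1/2}ds=10\arctan3\mp3.
\]
They give
\begin{align*}
\Phi(\mu_0)&=\frac{12+5\arctan3}{\sqrt{10}}+150\mu_0-25\omega\Big[\sqrt{s(1+s)}-\operatorname{arsinh}\sqrt s\Big]_9^{15}=6.978\ldots,\\
\Phi'(\mu_0)&=(9+15\arctan3)+150+180\Big(\frac12-\frac1{1+\omega}\Big)=176.817\ldots
\end{align*}
The last term of the derivative comes from the moving breakpoint $s=\mu^2/(1-\mu^2)$. Since $T\ge\Phi'(\mu_0)$, convexity yields
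\[
(1-\mu)T+\Phi(\mu)\ge\Phi(\mu_0)+(1-\mu_0)\Phi'(\mu_0)>16.05.\qedhere
\]
\end{proof}

\begin{lemma}[Standard Reductions]\label{lem:reduce}
After a linear change of coordinates, $\|x\|\le1$ on $\cX$, and some distribution $\nu$ on at most $d^2$ actions satisfies $\sum_x\nu(x)xx^\top=I/d$. Each of $\cS_n(\cX)$ and $\cR_n(\cX)$ is the supremum of the corresponding optimal Bayesian regret over finitely supported priors on $\Theta(\cX)$.
\end{lemma}

\begin{proof}
The Kiefer--Wolfowitz theorem \cite[Theorem 21.1]{LS} gives a distribution on at most $d(d+1)/2$ actions whose second moment matrix $Q$ satisfies $x^\top Q^{-1}x\le d$ on $\cX$. Replace $x$ by $(dQ)^{-1/2}x$ and $\theta$ by $(dQ)^{1/2}\theta$.

On a finite parameter set, the regret vectors of randomized policies form a bounded convex set. By separation, the minimax regret on that set equals the largest optimal Bayesian regret. By Pinsker's inequality, the laws of the history under $\theta$ and $\theta'$ are within total variation distance $\sqrt n\|\theta-\theta'\|/2$ for every policy. The regret functions of all policies are therefore equicontinuous, and we may pass to finite nets of the compact set $\Theta(\cX)$.
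\end{proof}

The next lemma is the usual splitting of a Gaussian observation, also known as data thinning. An \emph{observation of precision} $A$ is a sample from $\mathcal N(A\theta,A)$.

\begin{lemma}[Splitting Observations]\label{lem:split}
The learner can keep a reserve $(V,Z)$, initially zero, with two operations. Depositing an action $x$ and its reward $y$ adds $(xx^\top,xy)$ to the reserve. Withdrawing $A$, where $0\preceq A\preceq V$, replaces $V$ by $V-A$ and reveals a vector. Suppose that actions and withdrawals depend only on earlier actions, earlier revealed vectors and independent randomness. Then, conditionally on these and on $\theta$, each revealed vector is an observation of precision $A$.
\end{lemma}

\begin{proof}
We maintain the conditional law $Z\sim\mathcal N(V\theta,V)$, which deposits preserve. To withdraw, reveal $Z_A=AV^+Z+g$ and replace $Z$ by $Z-Z_A$. Here $V^+$ is the pseudoinverse, and $g\sim\mathcal N(0,A-AV^+A)$ is independent. The vector $Z_A$ has mean $A\theta$ and covariance $A$, and its covariance with $Z$ is also $A$. Thus $Z-Z_A$ is independent of $Z_A$ and has law $\mathcal N((V-A)\theta,V-A)$.
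\end{proof}

\begin{lemma}[One Small Observation]\label{lem:step}
Let $\pi$ be a law on a fixed finite parameter set. Let $(f_i)$ be linearly independent vectors of norm at most one, and put $\zeta_i=\ip{f_i}{\theta-\bar\theta}$. Let $\pi'$ be the posterior after an observation of precision $h\sum_if_if_i^\top$. As $h\to0$, uniformly in $\pi$ and $(f_i)$,
\begin{align*}
c(\pi)-\E c(\pi')&=h\sum_i\ip{\E_\pi[\zeta_iX]}{\E_\pi[\zeta_i\theta]}+O(h^{3/2}),\\
p(\pi)-\E p(\pi')&=h\sum_i\|\E_\pi[\zeta_iX]\|^2+O(h^{3/2}),\\
H(\pi)-\E H(\pi')&=\frac h2\sum_i\E_\pi\big(\E_\pi[\zeta_i\mid X]^2\big)+O(h^{3/2}).
\end{align*}
\end{lemma}

\begin{proof}
The observation is equivalent to $Y=\sqrt h\,\zeta+g$ with $g$ standard Gaussian. The density $d\pi'/d\pi$ is proportional to $\exp(\sqrt h\ip\zeta Y-h\|\zeta\|^2/2)$. Since $\zeta$ is uniformly bounded and has mean zero,
\[
\frac{d\pi'}{d\pi}=1+\sqrt h\,\ip\zeta Y+O(he^{C\|Y\|}),\qquad\E YY^\top=I+O(h),
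\]
for a constant $C$. By the law of total covariance, the first two left sides equal $\E\ip{\bar x'-\bar x}{\bar\theta'-\bar\theta}$ and $\E\|\bar x'-\bar x\|^2$, where primes denote means under $\pi'$. Substituting the expansion gives the first two formulas.

The third left side is the mutual information of $X$ and $Y$. It equals $\E\,\E_\pi[\ell\log\ell-\ell+1]$ with $\ell=\E_\pi[d\pi'/d\pi\mid X]$. Now use $|\ell\log\ell-\ell+1-(\ell-1)^2/2|\le|\ell-1|^3$.
\end{proof}

\begin{lemma}[Comparison with the Ball]\label{lem:ball}
The bounds in Theorem \ref{thm:cum}(b) hold.
\end{lemma}

\begin{proof}
\emph{An angle estimate.} The function $s(1-\rho(s))=\rho(s)^2/(1+\rho(s))$ is increasing. Thus
\begin{equation}\label{eq:scale}
1-\rho(as)\le(1-\rho(s))/a\qquad(0<a\le1).
\end{equation}
Let $v$ be the unit vector in the direction of $Y\sim\mathcal N(\theta,\|\theta\|^2I/(sd))$. We claim that, uniformly in $s>0$ and $\theta\ne0$,
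\begin{equation}\label{eq:angle}
1-\E\ip v{\theta/\|\theta\|}\le(1+o(1))(1-\rho(s)).
\end{equation}
Put $\delta=d^{-1/4}$. The component of $Y/\|\theta\|$ along $\theta$ is at least $1-\delta$, except with probability at most $1/(\delta^2sd)$. The orthogonal component has mean square at most $1/s$. By Jensen's inequality, the left side of \eqref{eq:angle} is at most $1-\rho((1-\delta)^2s)+2/(\delta^2sd)$. For $s\ge\delta$ the claim follows from \eqref{eq:scale} and $1-\rho(s)\ge1/(2+2s)$. For $s<\delta$ it follows from $\E\ip v\theta\ge0$.

\emph{Simple regret.} Play each coordinate vector $\lfloor n/d\rfloor$ times and recommend the direction of the vector of sample means. By \eqref{eq:angle}, the regret is at most $(1+o(1))\,d/\sqrt n$ times
\[
\max_s\sqrt s\,(1-\rho(s))=\max_{0\le y\le1}y\sqrt{\frac{1-y}{1+y}}=\Big(\frac{\sqrt5-1}2\Big)^{5/2}<0.301.
\]

\emph{Cumulative regret: estimating the norm.} As in \cite{ZHC}, we first estimate $\|\theta\|$. Fix a small $\epsilon>0$ and let $T=n\|\theta\|^2/d^2$. Every policy has regret at most $2\sqrt T\,d\sqrt n$, so we may assume $T>1/4$.

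Let $i$ decrease from $\lfloor\log_4(n/d^2)\rfloor$ to $-2$. At stage $i$, play each coordinate vector $l_i=\lceil\epsilon2^{-i}n/d\rceil$ times. From the vector $Y_i$ of sample means form $T_i=(\|Y_i\|^2-d/l_i)\,n/d^2$. Then
\[
\E T_i=T,\qquad\operatorname{Var}T_i\le\frac{4T\,2^i}{\epsilon d}+\frac{2\cdot4^i}{\epsilon^2d}.
\]
Stop at the first $i$ with $T_i\ge4^i$ and set $\hat T=T_i$. If there is none, set $\hat T=0$.

Let $i_0=\lfloor\log_4(T/2)\rfloor\ge-2$. By Chebyshev's inequality, $|T_i-T|\le\epsilon4^i/2$ at all stages $i\ge i_0$, except with probability $O(1/(\epsilon^4d\sqrt T))$. The exceptional event contributes $o(d\sqrt n)$ to the regret. Outside it, we stop at some $i\ge i_0$ with $4^i\le2T$. Then $|\hat T-T|\le\epsilon T$, and the stages cost $O(\epsilon d\sqrt n+d\log n)$. We condition on such a value $\hat T$ and use fresh data. If $\hat T\le1$, play $0$ from then on, at cost at most $\sqrt T\,d\sqrt n\le(1+O(\epsilon))\,d\sqrt n$.

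\emph{Cumulative regret: exploring.} If $\hat T>1$, put $w=\hat T^{1/4}$, $m=\lceil\log(w)/\epsilon\rceil$ and
\[
w_j=w^{j/m},\qquad a_j=\sqrt{\frac{w_j-1}{w_j+1}},\qquad\tau_j=\frac{w_{j+1}^2-w_j^2}{1-a_j^2}=\int_{w_j}^{w_{j+1}}(w_j+1)z\,dz.
\]
Note that $\sum_{j<m}\tau_j\le w^4=\hat T$. Phase $j=0,\dots,m-1$ lasts $\tau_jn/\hat T$ rounds, rounded up to a whole number of cycles. Phase $0$ cycles through the coordinate vectors and their negatives. Phase $j\ge1$ cycles through the actions $a_jv_j\pm\sqrt{1-a_j^2}\,e$, where $e$ runs over an orthonormal basis of $v_j^\perp$ and the unit vector $v_j$ is defined next.

For large $d$ we have $a_j^2\ge1/d$ when $1\le j<m$. Hence the design matrix of each phase $j$ is at least $(w_{j+1}^2-w_j^2)\,nI/(\hat Td)$. By Lemma \ref{lem:split} we extract an observation of exactly this precision. Let $v_j$ be the direction of the sum of the observations extracted before phase $j$. After the last phase, play $v_m$ until the end.

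The bound \eqref{eq:angle} applies to $v_j$ with $s=(w_j^2-1)T/\hat T$. We have $1-a_j\rho(w_j^2-1)=1/w_j$. Put $\lambda=1-\rho(w^2-1)$. By \eqref{eq:scale}, the average regret per round is at most $(1+O(\epsilon))\|\theta\|/w_j$ in phase $j$, and at most $(1+O(\epsilon))\|\theta\|\lambda$ afterwards. Rounding costs $O(dm)=o(d\sqrt n)$. The total regret divided by $d\sqrt n$ is therefore at most
\[
\frac1{w^2}\Big(\int_1^w(z+1)\,dz-\lambda\int_1^wz(z+1)\,dz+\lambda w^4\Big)+O(\epsilon)+o(1).
\]
With $y=1/w$ we have $y^2/2\le\lambda\le(y^2+y^4)/2$. So the main term is at most
\[
1+\tfrac56y-\tfrac54y^2+\tfrac5{12}y^4.
\]
On $[0,1]$ this polynomial is largest at $y=(\sqrt3-1)/2$, where it is below $1.146$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\end{document}
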